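# The Number and Length of Symmetry-Breaking Constraints for the Pigeon Hole Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lex-leader symmetry breaking adds one permutation constraint to a logic program for each chosen symmetry, and often cuts each constraint off after its first few comparisons. This work determines how few and how short these constraints can be for the *pigeon hole* problem with $n$ holes, encoded so that each pigeon takes exactly one hole. Existing methods use a linear number of constraints. We construct an order of the atoms under which two suffice: one decision and $\mathcal O(n^2)$ steps of unit-propagation refute the program. A single constraint does not allow polynomial resolution refutations under any order. Under suitable orders, two constraints also leave just one of the $n!$ permutation matrices, and three leave just one perfect matching of a complete graph of even order.

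The length of the constraints cannot be reduced in the same way. For the usual constraints, which prefer false to true, there is a constant $c>0$ such that the following holds under every order. Constraints of total length at most $cn^2$ leave resolution refutations of size $2^{\Omega(n)}$. Constraints of length at most $cn$ each leave resolution and bounded-depth Frege refutations of size $2^{n^{\Omega(1)}}$, even if they are posted for all symmetries at once. Both thresholds are tight up to constant factors.

# 1 Introduction

Answer set programming (ASP) is widely used for combinatorial search, and the programs that arise there are often highly symmetric. A standard remedy is to order the atoms and demand that an assignment is lexicographically no larger than its image under a symmetry (Crawford et al., 1996). Each such demand is a *permutation constraint*. Following Aloul et al. (2002; 2003), Drescher (2010) makes two economies when encoding these constraints in ASP. Constraints are posted only for a generating set, and each may be restricted to the first $k$ atoms that its symmetry moves.

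Drescher's first benchmark is the *pigeon hole* problem, which is exponentially hard for resolution (Haken, 1985). With $n+1$ pigeons, $n$ holes and the support encoding, his system finds $2n-1$ generators. Their full constraints make the instances easy, whereas the runtime appears to grow exponentially for $k=1$ and $k=5$ (Drescher, 2010, Table 6.2). We ask how far either economy can be taken when the symmetries and the order are chosen as well as possible.

**The Number of Constraints**

Some generating sets for this problem prune much more than others (Crawford et al., 1996; Katsirelos et al., 2009). The effective choices known to us all contain a linear number of symmetries. Puget (2005) breaks the symmetry of $n$ all-different variables with $n-1$ inequalities. BREAKID orders interchangeable rows by swapping neighbours (Devriendt and Bogaerts, 2016), and orbitopal fixing derives unit clauses from such swaps (Anders et al., 2026). We show that two constraints are enough if each permutes pigeons and holes simultaneously and the atoms are ordered along a spiral.

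**The Length of Constraints**

Luks and Roy (2004) and Anders et al. (2024) study the size of formulas that break a group completely. Gaevoy (2026) restricts the support of symmetries that are used as inference rules within resolution. These results do not say how long permutation constraints must be before they help a solver. We prove tight bounds for the pigeon hole problem that hold for every order and any number of symmetries.

**Contribution of this Work**

1. Under a spiral order, two permutation constraints refute the pigeon hole problem with one decision (Corollary 3.2). One constraint is never enough for a polynomial resolution refutation (Theorem 4.1).

2. Under a suitable order, two constraints break all symmetry among the $n\times n$ permutation matrices (Corollary 3.3). The customary order and generators need $n-1$ (Theorem 3.5). Three constraints do the same for perfect matchings of complete graphs (Theorem 3.6).

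3. Polynomial resolution refutations require constraints of total length $\Omega(n^2)$, at least one of which has length $\Omega(n)$. Both bounds are tight (Corollary 4.4).

Throughout, each pigeon takes exactly one hole and false is smaller than true, as in Drescher's work.

**Organisation of this Work**

Section 2 fixes the encodings and recalls two lower bounds from proof complexity. Section 3 presents the constructions and Section 4 the lower bounds. Section 5 concludes.

# 2 Logical Background

## 2.1 Programs and Refutations

We consider matrices of atoms $p_{i,j}$, with rows and columns numbered from $0$. A *line* is a row or a column. A *matching* is a set of atoms with at most one on each line, and it *covers* the lines that it meets. We identify an assignment with its set of true atoms.

**Definition 2.1.** *The program $PH_n$ has $n+1$ rows (pigeons), $n$ columns (holes), and the rules*

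$$
\begin{aligned}
\{p_{i,0},\dots,p_{i,n-1}\}&\leftarrow && 0\le i\le n\\
&\leftarrow {\sim}p_{i,0},\dots,{\sim}p_{i,n-1} && 0\le i\le n\\
&\leftarrow a,a' && a\ne a' \text{ on a common line.}
\end{aligned}
$$

This is Drescher's support encoding with its cardinality constraints expanded into pairs. A *symmetry* is a permutation of the atoms that maps the program to itself. A symmetry of $PH_n$ permutes the rows because of the second group of rules, and hence the columns because of the third. The symmetries therefore form the group $S_{n+1}\times S_n$.

All our programs are tight. A conflict-driven solver thus works on the nogoods of their completion, which has a variable for each atom and each rule body (Gebser et al., 2007). A *refutation* of a program is a refutation of these nogoods, read as clauses. Learning from conflicts produces resolution refutations (Beame et al., 2004). We also consider the stronger *depth-$d$ Frege* systems, whose lines are formulas of depth at most $d$. The *size* of a refutation is its number of symbols.

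For a graph $G$, the formula $PM(G)$ has a variable for each edge. For each vertex it has a clause saying that some incident edge is true, and binary clauses saying that at most one is.

**Theorem 2.1** (Itsykson et al., 2016). *For all large $r$ there is a bipartite graph $G$ with $\Theta(r)$ vertices, sides of different size, and degree bounded by an absolute constant, such that resolution refutations of $PM(G)$ have size $2^{\Omega(r)}$.*

**Theorem 2.2** (Håstad, 2025). *Let $G$ be the $\ell\times\ell$ grid, with $\ell$ odd. For every fixed $d$, depth-$d$ Frege refutations of $PM(G)$ have size exponential in $\ell^{\Omega(1/d)}$.*

## 2.2 Permutation Constraints

Fix a total order on the atoms. Of two distinct sets of atoms, the *lexicographically smaller* is the one that lacks the first atom on which they differ.

**Definition 2.2.** *Let $a_1,a_2,\dots$ be the atoms moved by a permutation $\pi$, in order, and let $b_i=a_i^\pi$. The* permutation constraint of length $k$ *is*

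$$
\mathrm{PC}_k(\pi)=\bigwedge_{i\le k}\Big(\neg a_i\vee b_i\vee\bigvee_{j<i}(\neg a_j\wedge b_j)\Big). \tag{2.1}
$$

*It* constrains *the atoms $a_1,\dots,a_k$, and it* mentions *these together with $b_1,\dots,b_k$. We write $\mathrm{PC}(\pi)$ when $k$ is the number of moved atoms.*

A set $M$ satisfies $\mathrm{PC}(\pi)$ iff it is lexicographically no larger than $\{a\mid a^\pi\in M\}$. Hence the smallest member of an orbit, its *lex-leader*, satisfies all permutation constraints of the group.

We encode (2.1) by Drescher's rules, with fresh atoms $c_i$ for each constraint and $1<i\le k$:

$$
\begin{aligned}
&\leftarrow a_1,{\sim}b_1 & &\leftarrow c_2\\
c_i&\leftarrow a_{i-1},a_i,{\sim}b_i & c_i&\leftarrow {\sim}b_{i-1},a_i,{\sim}b_i\\
c_i&\leftarrow a_{i-1},c_{i+1} & c_i&\leftarrow {\sim}b_{i-1},c_{i+1}
\end{aligned}\tag{2.2}
$$

The atom $c_{k+1}$ has no rule and is false. (Drescher's rule (5.7) makes it a fact. We omit that rule because it would reject ties.) The completion gives

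$$
c_i\equiv\bigvee_{l=i}^{k}\Big(a_l\wedge\neg b_l\wedge\bigwedge_{j=i-1}^{l-1}(a_j\vee\neg b_j)\Big), \tag{2.3}
$$

so the two integrity constraints in (2.2) express exactly (2.1).

**Lemma 2.3.** *Let $r\le k$. Suppose that each $b_i$ with $i\le r$ is already false or is one of $a_1,\dots,a_{i-1}$. Then unit-propagation on (2.2) falsifies $a_1,\dots,a_r$, or finds a conflict, in $\mathcal O(r)$ steps.*

*Proof.* Since $b_1$ is false, the integrity constraints falsify $a_1$ and $c_2$. Let $1<i\le r$, and suppose that $a_1,\dots,a_{i-1}$ and $c_i$ are false. Then $b_{i-1}$ and $b_i$ are false. The two rules containing ${\sim}b_{i-1}$ now falsify $a_i$ and $c_{i+1}$. □

As unit-propagation is sound, the lemma also applies to any total assignment that satisfies the constraint.

# 3 Symmetry Breaking with Few Constraints

## 3.1 The Spiral Order

Consider a matrix with $m$ rows and $n$ columns, where $m>n\ge2$ and $\gcd(m,n)=1$. Let $N=mn$. By the Chinese remainder theorem, the atoms are exactly

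$$
x_z=p_{z\bmod m,\ z\bmod n},\qquad 0\le z<N.
$$

**Definition 3.1.** *The* spiral order *lists the atoms as $x_{N-1},x_{N-2},\dots,x_0$. The permutations $\sigma$ and $\tau$ both rotate the columns by $(0\ 1\ \dots\ n{-}1)$. On the rows, they act as*

$$
\sigma:\ (0\ 1\ \dots\ m{-}1),\qquad\qquad \tau:\ (0\ 1\ \dots\ n{-}1)\,(n\ \dots\ m{-}1).
$$

Both permutations move every atom. The first is a single cycle through the whole matrix, and its constraint forces one atom to be true. That atom excludes exactly those values which would allow the second constraint to be satisfied early.

**Theorem 3.1.** *Under the spiral order, every nonempty matching that satisfies $\mathrm{PC}(\sigma)$ and $\mathrm{PC}(\tau)$ contains $p_{0,0}$ and is a subset of $\{p_{0,0},p_{1,1},\dots,p_{n-1,n-1}\}$.*

*Proof.* Reading indices modulo $N$, we have $x_z^\sigma=x_{z+1}$. So $\sigma$ maps the first atom to $x_0$ and every other atom to its predecessor in the order. If $x_0$ is false, then all atoms are false by Lemma 2.3. Hence $x_0=p_{0,0}$ is true, and the other atoms of row $0$ and column $0$ are false.

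Comparing residues modulo $m$ and $n$ gives

$$
x_z^\tau=\begin{cases}
x_{z+1+n}&\text{if } z\equiv m-1 \pmod m,\\
x_{z+1-n}&\text{if } z\equiv n-1 \pmod m,\\
x_{z+1}&\text{otherwise.}
\end{cases}
$$

We claim that for $n\le z<N$, the atom $x_z^\tau$ is already known to be false or precedes $x_z$. There are four cases.

- If $z=N-1$, the image is $x_n=p_{n,0}$. It lies in column $0$ and is false.
- If $z\equiv m-1\pmod m$ and $z<N-1$, then $z\le N-1-m$. So $z<z+1+n<N$, and the image precedes $x_z$.
- If $z\equiv n-1\pmod m$, then $z+1-n$ is a multiple of $m$ strictly between $0$ and $N$. The image lies in row $0$ and is false.
- Otherwise $z+1<N$, and the image precedes $x_z$.

By Lemma 2.3, $x_z$ is false for all $z\ge n$. The remaining atoms are $x_z=p_{z,z}$ for $0\le z<n$. □

**Corollary 3.2.** *Let $n\ge2$. Under the spiral order, $PH_n$ together with $\mathrm{PC}(\sigma)$ and $\mathrm{PC}(\tau)$ is refuted by one decision and $\mathcal O(n^2)$ steps of unit-propagation.*

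*Proof.* Take $m=n+1$ and branch on $p_{0,0}$. The proof of Theorem 3.1 uses only Lemma 2.3 and the binary integrity constraints. If $p_{0,0}$ is false, unit-propagation falsifies every atom of the matrix. If it is true, unit-propagation falsifies every atom off the diagonal. In both branches pigeon $n$ is left without a hole. □

**Example 3.1.** *For four pigeons and three holes, the positions of the atoms in the spiral order are*

$$
\begin{pmatrix}12&8&4\\3&11&7\\6&2&10\\9&5&1\end{pmatrix}.
$$

*Here $\tau$ rotates the holes and the first three pigeons. The first nine comparisons of $\mathrm{PC}(\tau)$ are*

$$
[p_{32},p_{21},p_{10},p_{02},p_{31},p_{20},p_{12},p_{01},p_{30}]\le_{\rm lex}[p_{30},p_{02},p_{21},p_{10},p_{32},p_{01},p_{20},p_{12},p_{31}].
$$

*Once $p_{00}$ is true, $p_{30}$, $p_{02}$ and $p_{01}$ are false. The left-hand list is then falsified from left to right, and it contains all atoms of pigeon 3.*

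For $n\ge3$, adding the swap of holes $0$ and $1$ to $\sigma$ and $\tau$ gives an irredundant generating set of all symmetries of $PH_n$. Indeed, $\sigma$ and $\tau$ differ by a swap of the cyclically adjacent pigeons $n$ and $0$. They therefore generate all permutations of pigeons and the rotation of the holes, and the added swap supplies the rest. Dropping any of the three leaves a cyclic action on the pigeons or on the holes.

## 3.2 Complete Symmetry Breaking

An *injection* is a matching that covers all columns. Injections are the solutions of an *all-different* constraint on $n$ variables with $m$ values, and they form one orbit under row and column permutations.

**Corollary 3.3.** *Let $m=n\ge3$, or let $m>n\ge2$ be coprime. There are an order and two elements of $S_m\times S_n$ whose permutation constraints admit exactly one injection.*

*Proof.* The lex-leader is always admitted. For $m>n$, Theorem 3.1 admits no injection other than the diagonal.

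For $m=n$, order the first $n-1$ columns by their spiral order, and put the last column after them. Extend $\sigma$ and $\tau$ so that they map the last column to itself. Theorem 3.1 places the first $n-1$ columns on the diagonal, which determines the last one. □

**Lemma 3.4.** *Consider one permutation constraint, under any order, on a matrix with at least three columns. There is a matching of at most two atoms such that $a_1$ is false and $b_1$ is true in every matching that contains it. All these matchings satisfy the constraint.*

*Proof.* Take $b_1$. If $a_1$ shares no line with $b_1$, add an atom in the row of $a_1$ and in a column containing neither $a_1$ nor $b_1$. When $a_1$ is false and $b_1$ is true, every conjunct of (2.1) holds. □

So one constraint admits at least $(n-2)!$ injections, and Corollary 3.3 is optimal for $n\ge4$. The customary setting is far from this optimum.

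**Theorem 3.5.** *Order an $n\times n$ matrix row by row, with the same order of columns in each row. Suppose that every chosen symmetry permutes only rows or only columns. Then at least $n-1$ permutation constraints are needed to admit exactly one injection.*

*Proof.* Number the columns so that each row is listed by decreasing column index. Write an injection as the sequence $f(0),\dots,f(n-1)$ of the columns of its atoms. The lexicographic orders on sets and on sequences then agree, and the lex-leader is the identity.

A full constraint reads $f\le_{\rm lex}f\circ\alpha$ or $f\le_{\rm lex}\alpha\circ f$, for some permutation $\alpha$. Let $h$ be the least index moved by $\alpha$, so that $\alpha(h)>h$. Let $f$ be the transposition $(l\ \ l{+}1)$ with $l\ne h$. A constraint of the first kind holds because $f(h)<f(\alpha(h))$. One of the second kind holds because the first entry of $f$ moved by $\alpha$ is $h$.

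Thus each constraint, full or shortened, eliminates at most one of the $n-1$ adjacent transpositions. □

## 3.3 Matchings in Complete Graphs

A constant number of constraints also suffices without a product of two groups. Let the atoms be the edges of the complete graph on $\mathbb Z_n$, where $n\ge4$. The *span* of an edge is the cyclic distance of its ends. We list the edges by decreasing span, and those of span $d$ as

$$
\{1,d+1\},\ \{2,d+2\},\ \dots,\ \{0,d\}.
$$

This list has $n$ members, or $n/2$ members if $d=n/2$. Let $\rho$ be the rotation $u\mapsto u+1$ of the vertices, and let $\theta$ swap the vertices $0$ and $1$.

**Theorem 3.6.** *Under this order, a nonempty set $M$ of pairwise disjoint edges that satisfies $\mathrm{PC}(\rho)$, $\mathrm{PC}(\rho^{-1})$ and $\mathrm{PC}(\theta)$ contains $\{0,1\}$ and has only edges of span 1. For even $n$, exactly one perfect matching is admitted.*

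*Proof.* Let $d$ be the largest span in $M$. The rotation preserves spans, so both of its constraints tie on all edges of larger span.

The permutation $\rho^{-1}$ maps the first edge of span $d$ to $\{0,d\}$ and every other one to its predecessor. By Lemma 2.3, we have $\{0,d\}\in M$. If $\{1,d+1\}\in M$, then $\mathrm{PC}(\rho)$ forces all further edges of span $d$ into $M$, one after another. Since the edges of $M$ are disjoint, this requires $d=n/2$.

Suppose $d\ge2$, and apply $\theta$ to $M$. The edge $\{0,d\}$ becomes $\{1,d\}$, which has span $d-1$. If vertex $1$ has a partner $y$, then $y\notin\{0,d\}$, and $\{1,y\}$ becomes $\{0,y\}$. Let $e\le d$ be the span of $\{1,y\}$.

- If $y=1-e$, the new edge has span $e-1<d$.
- Otherwise $y=1+e$ and $e<n/2$. Then $e\ne d$ by the previous paragraph, and $e\ne d-1$ because $y\ne d$. The new edge has span $e+1<d$.

So $M$ loses an edge of span $d$ and gains only edges of smaller span. This makes it lexicographically smaller and violates $\mathrm{PC}(\theta)$. Hence $d=1$ and $\{0,1\}\in M$. For even $n$, only $\{\{0,1\},\{2,3\},\dots\}$ is a perfect matching of this form, and it is admitted because the lex-leader is. □

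# 4 Lower Bounds

The two constraints of Corollary 3.2 constrain every atom of the matrix. We now show that a constant fraction of the atoms must be constrained.

**Theorem 4.1.** *There is an $\varepsilon>0$ such that the following holds for every order of the atoms of $PH_n$ and every set $\Gamma$ of permutation constraints, of any lengths, for symmetries of $PH_n$.*

*(a) If $\Gamma$ mentions at most $\varepsilon n^2$ atoms, then resolution refutations of $PH_n\cup\Gamma$ have size $2^{\Omega(n)}$.*

*(b) If $\Gamma$ constrains at most $\varepsilon n^2$ atoms, or consists of a single constraint, then for every fixed $d$, depth-$d$ Frege refutations of $PH_n\cup\Gamma$ have size $2^{n^{\Omega(1)}}$. In particular, this holds for resolution.*

*The implied constants do not depend on the order or on $\Gamma$.*

Like Ben-Sasson and Wigderson (2001), we restrict the problem to a sparse graph. The difficulty lies in part (b), where $\Gamma$ may be exponentially large and mention every atom. Its constraints can survive the restriction. We show that, for a suitable restriction, those used in a given refutation have short derivations from the restricted problem.

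Let $D\ge4$ bound the degrees in Theorem 2.1, and put $\varepsilon=1/(64D^5)$. Let $E$ be the set of mentioned atoms in part (a), and the set of constrained atoms in part (b). We assume $|E|\le\varepsilon n^2$, and treat the single constraint at the end.

## 4.1 Heavy Lines

A line is *heavy* if it contains more than $n/(8D)$ atoms of $E$. The set $H$ of heavy lines satisfies

$$
|H|\le\frac{2|E|}{n/(8D)}\le\frac{n}{4D^4}. \tag{4.1}
$$

In particular, some matching covers $H$. Among all such matchings, choose $M_0$ so that $M_0\cap E$ is lexicographically smallest and, subject to this, $|M_0|$ is least. Deleting an atom never increases a set lexicographically. So every atom of $M_0$ lies on a heavy line, and $|M_0|\le|H|$.

Symmetries map lines to lines. We write $H^\pi$ for the image of $H$ under $\pi$.

**Lemma 4.2.** *Let $\mathrm{PC}_k(\pi)\in\Gamma$. Every matching $M$ that covers $H^\pi$ and has $M\cap E=M_0\cap E$ satisfies $\mathrm{PC}_k(\pi)$.*

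*Proof.* The matching $M'=\{a\mid a^\pi\in M\}$ covers $H$. Suppose that $M$ violates the constraint. Then, for some $i\le k$, the sets $M$ and $M'$ agree on $a_1,\dots,a_{i-1}$, and $a_i\in M\setminus M'$. They also agree on every atom fixed by $\pi$, and hence on all atoms before $a_i$. As $a_i\in E$, the set $M'\cap E$ is lexicographically smaller than $M\cap E=M_0\cap E$. This contradicts the choice of $M_0$. □

## 4.2 A Random Restriction

Let $G$ be a bipartite graph with at most $n/4$ vertices, degree at most $D$, and more left than right vertices. We construct an injective map $\varphi$ from left vertices to rows and from right vertices to columns.

The vertices are placed one at a time. For each, we choose uniformly among the lines of the correct kind that

- are not covered by $M_0$,
- have not been used before, and
- meet the line of every previously placed neighbour in an atom outside $E$.

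No chosen line is heavy, since $M_0$ covers $H$. The three conditions therefore exclude at most $|H|+n/4+D\cdot n/(8D)\le n/2$ lines, and at least $n/2$ choices remain. The map $\varphi$ sends the edges of $G$ to atoms outside $E$.

Consider the lines neither covered by $M_0$ nor used by $\varphi$. They include $q\ge n/2$ rows and at least $q$ columns, and we select $q$ of these columns. Each of these lines has at most $n/(8D)\le q/2$ atoms in $E$. A balanced bipartite graph in which every vertex is adjacent to at least half of the other side has a perfect matching. So there is a matching $M_1$, disjoint from $E$, between the $q$ rows and the $q$ selected columns. If the sides of $G$ differ in size by exactly one, then $M_0\cup M_1$ covers every line not used by $\varphi$.

Let $\mathbf A$ be the partial assignment that makes $M_0\cup M_1$ true, leaves the images of the edges of $G$ unassigned, and makes all other atoms of the matrix false. It assigns every atom of $E$, in agreement with $M_0$. Under $\mathbf A$, each integrity constraint of $PH_n$ is satisfied or becomes a clause of $PM(G)$.

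*Proof of Theorem 4.1(a).* Let $\mathrm{PC}_k(\pi)\in\Gamma$. Extend $M_0$ to a matching that covers $H^\pi$, by adding one atom outside $E$ for each line still uncovered. This is possible because such a line has at most $n/(8D)$ atoms in $E$, and the current matching blocks at most $2|H|$ others. By Lemma 4.2, the extension satisfies the constraint. The constraint mentions only atoms of $E$, so $\mathbf A$ satisfies it too.

Give the auxiliary atoms and bodies of $\Gamma$ the values that their definitions determine. All nogoods of $\Gamma$ are then satisfied. Make the bodies of the integrity constraints of $PH_n$ false and the empty body true. What remains of a refutation is a resolution refutation of $PM(G)$. Taking $G$ from Theorem 2.1, with $\Theta(n)$ vertices, gives the bound. □

## 4.3 Deriving the Remaining Constraints

Now let $G$ be the largest grid with odd side and at most $n/4$ vertices. Its two sides differ in size by one. For a symmetry $\pi$, let $T_\pi$ be the set of vertices that $\varphi$ maps into $H^\pi$. Join two vertices of $T_\pi$ if their distance in $G$ is at most two, and call the resulting components *clusters*.

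**Lemma 4.3.** *Let $\mathrm{PC}_k(\pi)\in\Gamma$ and $s\ge1$.*

*(i) The probability that $T_\pi$ has a cluster with at least $s$ vertices is at most $n2^{-s}$.*

*(ii) If all clusters have fewer than $s$ vertices, then each conjunct of (2.1), restricted by $\mathbf A$, is true or is a clause with a derivation from $PM(G)$ of size $2^{Ds}n^{\mathcal O(1)}$ by resolution and weakening.*

*Proof.* (i) We count connected sets in the standard way (cf. Beck, 1991). The graph joining vertices of $G$ at distance at most two has degree at most $D^2$. A cluster with at least $s$ vertices contains a connected set of exactly $s$ vertices in this graph. Such a set is traced by a walk of $2(s-1)$ steps, so there are at most $nD^{4s}$ candidates.

Whatever the earlier choices were, a vertex is mapped into $H^\pi$ with probability at most $|H|/(n/2)\le1/(2D^4)$, by (4.1). Each candidate thus lies in $T_\pi$ with probability at most $(2D^4)^{-s}$. The union bound gives (i).

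(ii) The atoms $a_1,\dots,a_k$ lie in $E$ and are assigned by $\mathbf A$. So a conjunct that does not become true becomes a disjunction $C$ of unnegated edge variables.

Let $X$ be a matching of $G$ that covers $T_\pi$. Then $M_0\cup M_1\cup\varphi(X)$ is a matching that covers $H^\pi$ and agrees with $M_0$ on $E$. By Lemma 4.2 it satisfies the constraint. Hence $X$ contains an edge of $C$.

Suppose that every cluster could be covered by a matching of $G$ that avoids $C$. We may assume that each of these matchings uses only edges incident to its cluster. Edges incident to different clusters are disjoint, since different clusters are at distance at least three. The union of these matchings would thus be a matching that covers $T_\pi$ and avoids $C$, which is impossible.

So there is a cluster $K$ such that every matching covering $K$ contains an edge of $C$. Let $F$ be the set of edges incident to $K$, so that $|F|<Ds$. The clauses of $PM(G)$ over $F$ force the true edges of $F$ to form a matching that covers $K$. They therefore imply the part of $C$ that lies in $F$. Branching on all variables of $F$ gives a resolution derivation of a subclause of $C$ with at most $2^{|F|+1}$ clauses. □

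*Proof of Theorem 4.1(b).* Take a depth-$d$ refutation of size $Z$. It uses at most $Z$ constraints of $\Gamma$. Substitute (2.3) for each atom $c_i$, and the conjunction of its literals for each body. Every nogood then has a derivation of polynomial size and constant depth from the clauses of $PH_n$ and the formula (2.1) to which it belongs. We obtain a refutation of the clauses of $PH_n$ and at most $Z$ formulas (2.1), of depth $d+\mathcal O(1)$ and size $(nZ)^{\mathcal O(1)}$.

Let $s=\lceil\log_2(2nZ)\rceil$. By Lemma 4.3(i), with probability at least $1/2$ all clusters of all the used constraints have fewer than $s$ vertices. Fix such a $\varphi$ and apply $\mathbf A$. By Lemma 4.3(ii), each used constraint can now be derived from $PM(G)$ in size $2^{Ds}n^{\mathcal O(1)}=(nZ)^{\mathcal O(1)}$.

Hence $PM(G)$ has a refutation of depth $d+\mathcal O(1)$ and size $(nZ)^{\mathcal O(1)}$. The grid has side $\Theta(\sqrt n)$, so Theorem 2.2 yields $Z\ge2^{n^{\Omega(1)}}$.

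It remains to treat a single constraint of arbitrary length. After the same substitution, make the matching of Lemma 3.4 true. Embed the grid in unused lines, match the remaining lines arbitrarily, and make all atoms outside these matchings and the grid false. Formula (2.1) becomes true, and Theorem 2.2 applies again. □

## 4.4 The Length of Constraints

**Corollary 4.4.** *There is a $c>0$ such that the following holds under every order, for permutation constraints of symmetries of $PH_n$.*

*(a) Constraints of total length at most $cn^2$ leave resolution refutations of size $2^{\Omega(n)}$.*

*(b) Any number of constraints of length at most $cn$ each leave resolution and bounded-depth Frege refutations of size $2^{n^{\Omega(1)}}$.*

*Conversely, under suitable orders, polynomial resolution refutations exist with two constraints of total length $2n(n+1)$, and with $n$ constraints of length $n$.*

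*Proof.* Take $c=\varepsilon/3$. In (a), at most $2cn^2$ atoms are mentioned, and Theorem 4.1(a) applies.

For (b), let an atom $a$ be constrained by $\mathrm{PC}_k(\pi)$. Since $\pi$ moves $a$, it maps the row or the column of $a$ to a different line, and so it moves every atom of that row or column. Hence $a$ is among the first $k$ atoms of one of its two lines. At most $cn(2n+1)\le\varepsilon n^2$ atoms are constrained altogether, and Theorem 4.1(b) applies.

The first upper bound is Corollary 3.2. The second is the familiar sorting of rows. Order the atoms row by row with increasing columns, and post $\mathrm{PC}_n$ for each swap of neighbouring pigeons. We derive by induction on $l$ that pigeon $n-l$ avoids the holes $0,\dots,l-1$. Suppose this holds for some $l<n$, and let $i=n-l-1$. By Lemma 2.3, pigeon $i$ avoids the same holes. Assuming $p_{i,l}$ falsifies $p_{i+1,l}$, and the lemma then gives a conflict. So pigeon $i$ avoids hole $l$ as well. At $l=n$, pigeon $0$ has no hole. □

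Part (b) depends on false being smaller than true. With the opposite convention, list the diagonal atoms first, in increasing order. For $j>l$, the swap of holes $l$ and $j$ then gives the length-one constraint $p_{l,j}\to p_{l,l}$. These constraints confine pigeon $l$ to the holes $0,\dots,l$, and the program becomes easy.

# 5 Conclusions

The two economies in Drescher's method have very different limits on the pigeon hole problem. With a suitable order, the number of constraints drops from linear to two, and no further. The length has no such slack. Whatever the order and the symmetries, polynomial resolution refutations need $\Omega(n^2)$ comparisons in total and $\Omega(n)$ comparisons in some constraint. This accounts, asymptotically, for the failure of short constraints in Drescher's experiments. It also shows that the number of generators says little about the amount of pruning.

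Our results concern the existence of short refutations, and we have not run experiments. The constructions need a specially designed order, and we have not optimised the constant $\varepsilon$.

**Future Work**

Theorem 3.1 uses the rule that a pigeon takes at most one hole. We do not know whether a constant number of constraints suffices without it. The lower bound on total length is attained by two constraints of quadratic length and by $n$ constraints of linear length. It remains open whether about $n^2/k$ constraints of length $k$ suffice for the values of $k$ in between.
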